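# The Exact Minimax Regret of Continuous-Time Online Learning on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that predicts on a continuous data stream over a horizon $T$ but may query it only $S$ times. For a binary class of Littlestone dimension $d$, Devulapalli, Wu, Grama and Szpankowski obtained the regret rate $\tilde\Theta(T\sqrt{d/S})$. We determine the minimax regret on *adaptive* streams exactly, for every class, bounded loss and budget. It equals $T\cdot W(S)$, where $W(S)$ is the value of an $S$-round game in which the learner spreads a unit stake over the rounds. If $R$ is the classical minimax regret, then $R(S)-R(S-1)\le W(S)\le R(S)/S$. Under absolute loss, we show that the adaptive regret is within a factor $4$ of $T R(S)/S$ for every real-valued class, and equals $(1+o(1))\,T R(S)/S$ for every binary Littlestone class. For classification with any label space, we obtain the rate $\Theta(T\min\{1,\sqrt{d/S}\})$ on both oblivious and adaptive streams. Finally, we give a real-valued class whose oblivious and adaptive regrets differ by a polynomial factor.

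## 1 Introduction

A deployed model often serves predictions continuously, while labeled examples are collected only occasionally. Devulapalli and Hanneke [2] formalized this situation for realizable streams, and Devulapalli, Wu, Grama and Szpankowski [1] developed the agnostic theory. Their results invite a comparison with classical online learning. Are $S$ queries to a continuous stream worth as much as $S$ ordinary rounds? Can they be worth more? When should the queries be made?

Let $R(S)$ be the classical minimax regret over $S$ rounds. What is known depends on how the stream is generated.

**Oblivious Data Streams.** For a stream fixed in advance, [1] proves the upper bound $T R(S)/S$. For Littlestone dimension $d$, it also states a lower bound $\Omega(T\sqrt{d/S})$. The proof for general $d$ treats learners that fix their number of queries in each of $d$ phases. A footnote indicates that unrestricted learners can be handled at the cost of logarithmic factors.

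**Adaptive Data Streams.** If the stream reacts to queries, the algorithm behind the oblivious bound can have linear regret. Using random epochs and reweighted losses, [1] obtains $O(T\sqrt{d\log S/S})$ in this case. This leaves a logarithmic gap for binary classes and does not determine the regret for other classes or losses.

### 1.1 Main Contributions

We replace the adaptive bounds by an identity and then evaluate it.

1. **Exact value.** For every class and bounded loss, the adaptive minimax regret is exactly $T\cdot W(S)$, where $W(S)$ is the value of a discrete *stake game* (Theorem 1). An explicit query rule converts any strategy for this game into a continuous-time learner with no loss.

2. **Tight rates and leading constants.** The value $W(S)$ lies between the marginal and the average classical regret (Theorem 2). Under absolute loss, the adaptive regret lies in $[\frac14,1]\cdot TR(S)/S$ for *every* real-valued class. The ratio tends to $1$ for every binary Littlestone class (Theorem 3).

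3. **Classification without logarithms.** We prove an oblivious lower bound against unrestricted query strategies (Theorem 4). Both regrets are then $\Theta(T\min\{1,\sqrt{d/S}\})$, for any label space (Corollary 1).

4. **Limits of the classical benchmark.** Under square loss, nonuniform queries can beat $TR(S)/S$ by a factor of order $\log S$ (Proposition 1). With binary labels, some real-valued class has oblivious regret $O(TS^{-1/2})$ but adaptive regret $\Omega(TS^{-1/3})$ (Proposition 2).

### 1.2 Related Work

Ben-David et al. [3] determined the classical regret of binary classes up to a logarithm. Alon et al. [4] removed it, and Ashkezari and Ben-David [5] did so for arbitrary label spaces. The log-free *oblivious upper bound* therefore already follows from [1, 4, 5], and we do not claim it as new. For real-valued classes, classical regret is governed by sequential Rademacher complexity [6].

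The closest work is [1]. Its Lemma 2 fixes a query distribution and derives weights that make the queried loss unbiased. We reverse this, choosing the weights first and building the query distribution from them. Streams that change value at each query also appear in its simplified lower bound. Our query times use beta stick-breaking [14], and our oblivious lower bound uses the testing argument familiar from label-efficient prediction [9]. Nonuniform round weights are known to remove logarithms in stochastic optimization [12]. Letting the learner choose when it is evaluated is the theme of selective prediction [11], which studies a different objective.

## 2 Problem Setup

Let $\mathcal X$, $\mathcal Y$ and $\hat{\mathcal Y}$ be the instance, label and prediction spaces. Fix a loss $\ell:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$ and a nonempty class $\mathcal H\subset\hat{\mathcal Y}^{\mathcal X}$. *Absolute loss* refers to the case $\hat{\mathcal Y}=[0,1]$, $\{0,1\}\subset\mathcal Y\subset[0,1]$ and $\ell(a,y)=|a-y|$.

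As in [1], predictors may be improper and randomized, so a predictor $f$ maps each instance to a distribution on $\hat{\mathcal Y}$. For a convex loss, that distribution can be replaced by its mean. The excess loss of $f$ over $h\in\mathcal H$ on $z=(x,y)$ is
$$r_h(f,z):=\mathbb E_{a\sim f(x)}[\ell(a,y)]-\ell(h(x),y).$$
Streams and strategies, including the discrete-time strategies we invoke, are assumed measurable.

---

**Protocol 1** Continuous-Time Online Learning [1, 2]

Set $t_0=0$. For $s=1,\dots,S$:

1. The learner picks a predictor $\hat h_{s-1}$ and a time $t_s\in[t_{s-1},T]$, with $t_S=T$.
2. Nature picks a stream $\mathbf Z^{(s)}=(Z^{(s)}_t)_t$ with values in $\mathcal X\times\mathcal Y$.
3. The predictor is deployed on $[t_{s-1},t_s)$, after which the learner observes $Z^{(s)}_{t_s}$.

---

Both players may randomize, and the convention $t_S=T$ is that of [1]. The regret is
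$$\sup_{h\in\mathcal H}\ \mathbb E\left[\sum_{s=1}^S\int_{t_{s-1}}^{t_s}r_h(\hat h_{s-1},Z^{(s)}_t)\,dt\right].\tag{1}$$

**Oblivious Minimax Regret.** We write $\mathsf{regret}^o_T(\mathcal H,S)$ for the minimax value of (1) when Nature uses a single stream, independent of the learner's randomness.

**Adaptive Minimax Regret.** We write $\mathsf{regret}^a_T(\mathcal H,S)$ for the minimax value when $\mathbf Z^{(s)}$ may depend on the past and on $\hat h_{s-1}$, but not on $t_s$. Clearly $\mathsf{regret}^o_T\le\mathsf{regret}^a_T$.

**Discrete-Time Games.** The classical minimax regret is
$$R(n):=\inf_{(f_s)}\ \sup_{z_1,\dots,z_n}\ \sup_{h\in\mathcal H}\ \sum_{s=1}^n r_h(f_s,z_s),\qquad R(0):=0,$$
where the predictor $f_s$ is a function of $z_{<s}:=(z_1,\dots,z_{s-1})$.

A *stake strategy* $\pi=(w_s,f_s)_{s\le S}$ also chooses stakes $w_s\ge0$ as functions of $z_{<s}$, subject to $\sum_s w_s=1$ on every sequence. Define
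$$\mathsf{val}(\pi):=\sup_{z_1,\dots,z_S}\ \sup_{h\in\mathcal H}\ \sum_{s=1}^S w_s\,r_h(f_s,z_s),\qquad W(S):=\inf_\pi\mathsf{val}(\pi).\tag{2}$$

Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent fair signs and $c_n:=\mathbb E|\epsilon_1+\dots+\epsilon_n|$. Khintchine's inequality gives $c_n\ge\sqrt{n/2}$ [10, Lemma A.9].

## 3 Main Results

Algorithm 1 converts a stake strategy into a continuous-time learner. In each epoch, the expected fraction of the remaining time it uses equals the fraction of the remaining stake being spent.

---

**Algorithm 1** Stick-Breaking Queries

Input: a stake strategy $\pi$ with positive stakes. Set $t_0=0$ and $b_1=1$. For $s=1,\dots,S$:

1. Compute $(w_s,f_s)$ from $z_{<s}$. Set $b_{s+1}=b_s-w_s$ and $\beta_s=b_{s+1}/w_s$.
2. If $s=S$, set $t_s=T$. Otherwise draw $t_s\in(t_{s-1},T)$ with
$$\Pr[t_s>t]=\left(\frac{T-t}{T-t_{s-1}}\right)^{\beta_s}.$$
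3. Deploy $f_s$ on $[t_{s-1},t_s)$ and observe $z_s:=Z^{(s)}_{t_s}$.

---

The exponent is chosen to produce a cancellation. Excess loss placed at time $t$ is paid if the epoch lasts beyond $t$. If the query lands at $t$, that loss instead reduces what Nature can gain later. The two effects balance exactly.

**Lemma 1.** *Algorithm 1 has regret at most $T\cdot\mathsf{val}(\pi)$ against every adaptive Nature.*

*Proof.* Fix $h\in\mathcal H$ and Nature's random seed. Put $v=\mathsf{val}(\pi)$ and $A_s=\sum_{i\le s}w_i r_h(f_i,z_i)$. Let $J_s$ be the expected excess loss on $[t_{s-1},T]$, conditional on the history through query $s-1$. We prove by backward induction that
$$J_s\le\frac{T-t_{s-1}}{b_s}\,(v-A_{s-1}).\tag{3}$$
This history determines $w_s$, $b_{s+1}$ and the function $r(t):=r_h(f_s,Z^{(s)}_t)$.

For $s=S$, apply (2) to the sequence $(z_{<S},Z^{(S)}_t)$. It gives $A_{S-1}+w_Sr(t)\le v$ for every $t$. Since $w_S=b_S$, integration proves (3).

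For $s<S$, let $F(t)$ be the conditional probability that $t_s>t$. The density of $t_s$ is $\beta_sF(t)/(T-t)$. Fubini's theorem and the induction hypothesis give
$$J_s\le\int_{t_{s-1}}^T F(t)r(t)\,dt+\int_{t_{s-1}}^T\frac{\beta_sF(t)}{T-t}\cdot\frac{T-t}{b_{s+1}}\big(v-A_{s-1}-w_sr(t)\big)\,dt.$$
Because $\beta_s/b_{s+1}=1/w_s$, the terms containing $r(t)$ cancel. The right side is therefore
$$\frac{v-A_{s-1}}{w_s}\int_{t_{s-1}}^T F(t)\,dt=\frac{(v-A_{s-1})(T-t_{s-1})}{w_s(1+\beta_s)}.$$
As $w_s(1+\beta_s)=b_s$, this proves (3). The case $s=1$ is the lemma. $\square$

For the converse, we use the fact that randomization does not help in the stake game.

**Lemma 2.** *Let $(w^\omega_s,f^\omega_s)_s$ be a stake strategy depending on a random seed $\omega$. There is a stake strategy $(\bar w_s,\bar f_s)_s$ with $\bar w_s=\mathbb E_\omega w^\omega_s$ such that, for every sequence and every $h$,*
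$$\sum_s\bar w_s\,r_h(\bar f_s,z_s)=\mathbb E_\omega\sum_s w^\omega_s\,r_h(f^\omega_s,z_s).$$

*Proof.* Given $z_{<s}$, let $\bar f_s$ be the mixture $\mathbb E_\omega[w^\omega_sf^\omega_s]/\bar w_s$, chosen arbitrarily if $\bar w_s=0$. The stakes sum to one, and $r_h$ is affine in the predictor. $\square$

**Theorem 1.** *For every class $\mathcal H$, every loss with values in $[0,1]$, every $T>0$ and every $S\ge1$,*
$$\mathsf{regret}^a_T(\mathcal H,S)=T\cdot W(S).$$

*Proof.* For the upper bound, take any $\pi$. With probability $\eta>0$, replace it by an arbitrary strategy with stakes $1/S$. Lemma 2 yields a strategy with positive stakes and value at most $(1-\eta)\mathsf{val}(\pi)+\eta$. Apply Lemma 1, let $\eta\to0$, and take the infimum over $\pi$.

For the lower bound, take any continuous-time learner with seed $\omega$ and worst-case regret $V$. Given a sequence $z_1,\dots,z_S$, let Nature play the constant stream $Z^{(s)}_t\equiv z_s$ in epoch $s$. Then
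$$w^\omega_s:=(t_s-t_{s-1})/T\qquad\text{and}\qquad f^\omega_s:=\hat h_{s-1}$$
are functions of $(\omega,z_{<s})$, and the stakes sum to one. By (1),
$$\mathbb E_\omega\sum_s w^\omega_s r_h(f^\omega_s,z_s)\le V/T$$
for every sequence and every $h$. Lemma 2 gives $W(S)\le V/T$. $\square$

**Remark 1.** With stakes $1/S$ we have $\beta_s=S-s$, so the query times are the order statistics of $S-1$ independent uniform points. Thus any classical algorithm with regret $B$, run unchanged at these times, has adaptive regret at most $TB/S$.

### 3.1 Adaptive Minimax Regret and Classical Regret

We now estimate $W(S)$. The first estimate needs no assumption on the class or the bounded loss.

**Theorem 2.** *The sequence $W$ is nonincreasing, and*
$$R(S)-R(S-1)\ \le\ W(S)\ \le\ \frac{R(S)}{S}.$$
*Consequently, for all $n>S$,*
$$W(S)\ge\frac{R(n)-R(S)}{n-S}.\tag{4}$$

*Proof.* An extra round can be given stake zero, so $W$ is nonincreasing. Equal stakes give the upper bound.

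For the lower bound, take a stake strategy $\pi$ and a classical learner $\mathcal B$ for $S-1$ rounds. Draw $U$ uniformly from $(0,1]$ and define $N$ by
$$\sum_{i<N}w_i<U\le\sum_{i\le N}w_i.$$
Whether $N=s$ is known before round $s$. Play $f_N$ in round $N$. In the other rounds play $\mathcal B$, feeding it only those rounds.

On a fixed sequence, $\Pr[N=s]=w_s$. The expected excess loss in round $N$ is therefore at most $\mathsf{val}(\pi)$, and the other rounds contribute at most the regret of $\mathcal B$. Averaging the predictors over $U$ and taking infima gives $R(S)\le W(S)+R(S-1)$. Summing over $S+1,\dots,n$ and using monotonicity gives (4). $\square$

For example, suppose $R(n)=\Theta(n^\alpha)$ with $\alpha>0$. Taking $n$ to be a large constant multiple of $S$ in (4) gives $\mathsf{regret}^a_T=\Theta(TS^{\alpha-1})$.

Under absolute loss, no growth assumption is needed. We use the following standard facts, proved in Appendix A for completeness. A *tree* $\mathbf x$ of depth $n$ assigns an instance $\mathbf x_i(\epsilon_{<i})$ to each sign string of length $i-1<n$.

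**Lemma 3.** *Under absolute loss,*
$$R(n)=\sup_{\mathbf x}\ \mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\epsilon_i\,h(\mathbf x_i(\epsilon_{<i})),\qquad\text{and}\qquad R(3n)\ge\tfrac32R(n).$$

**Theorem 3.** *Let $\mathcal H\subset[0,1]^{\mathcal X}$ and let $\ell$ be the absolute loss.*

*(i) For every $S\ge1$,*
$$\frac{T\,R(S)}{4S}\le\mathsf{regret}^a_T(\mathcal H,S)\le\frac{T\,R(S)}{S}.$$

*(ii) If $|\mathcal H|\ge2$ and $R(n)=O(\sqrt n)$, then as $S\to\infty$,*
$$\mathsf{regret}^a_T(\mathcal H,S)=(1+o(1))\,\frac{T\,R(S)}{S}.$$

*Proof.* For (i), combine Theorems 1 and 2, taking $n=3S$ in (4) and applying Lemma 3. Part (ii) is proved in Appendix B. $\square$

By [4], part (ii) covers every binary class of finite positive Littlestone dimension. For these classes, the uniform queries of Remark 1 attain the optimal leading constant.

The next proposition shows that the upper bound of Theorem 2 can hold with equality for every budget, and that it can also be loose by an unbounded factor. Its proof is in Appendix C.

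**Proposition 1.** *Let $\mathcal X$ be a single point.*

*(i) For $\mathcal H=\{0,1\}$ and absolute loss, $\mathsf{regret}^a_T(\mathcal H,S)=Tc_S/(2S)=TR(S)/S$.*

*(ii) For $\mathcal H=\hat{\mathcal Y}=\mathcal Y=[0,1]$ and square loss,*
$$(1-O(S^{-1/2}))\,\frac TS\le\mathsf{regret}^a_T(\mathcal H,S)\le\frac T{S+1}.$$

In case (ii), the classical regret is $R(S)=\Theta(\log S)$ [13].

### 3.2 Lower Bounds for Oblivious Streams

By a *classification problem* we mean either a binary class under absolute loss, or any class $\mathcal H\subset\mathcal Y^{\mathcal X}$ under misclassification loss. A tree is *shattered* if each node carries two distinct labels $y^+,y^-$ and, for each sign path, some $h\in\mathcal H$ takes the indicated labels along that path. The Littlestone dimension $\mathsf{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees.

**Theorem 4.** *For every classification problem, with $m:=\min\{\mathsf{Ldim}(\mathcal H),S\}$,*
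$$\mathsf{regret}^o_T(\mathcal H,S)\ge\frac T{10}\sqrt{\frac mS}.$$

*Proof.* Assume $m\ge1$. Take a shattered tree of depth $m$, draw $\sigma\in\{\pm1\}^m$ uniformly, and set $\theta=\frac12\sqrt{m/S}$. Divide the horizon into $m$ equal phases, and each phase into $K$ equal cells.

In phase $i$ the instance is $\mathbf x_i(\sigma_{<i})$. Given $\sigma$, each cell $c$ of this phase receives an independent sign $\xi_c$ with mean $\theta\sigma_i$, and carries the node's label $y^{\xi_c}$. The hypothesis realizing $\sigma$ has expected total loss $T(1-\theta)/2$.

Fix the learner's seed. Let $f_c$ be the predictor determined by the queries made strictly before cell $c$. Using $f_c$ throughout $c$ changes the learner's loss only on cells containing a query, so it changes the total by at most $ST/(mK)$.

The losses of $f_c$ on $y^+$ and $y^-$ sum to at least one. Let $a_c\in[-1,1]$ be its loss on $y^-$ minus its loss on $y^+$. Its loss rate on $c$ is then at least $(1-a_c\xi_c)/2$. Given $\sigma$, the sign $\xi_c$ is independent of $a_c$, so
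$$\mathbb E[a_c\xi_c]=\theta\,\mathbb E[a_c\sigma_i].$$

Let $P_i^\pm$ be the law, given $\sigma_i=\pm1$, of $\sigma_{<i}$ together with the answers obtained before phase $i$ ends. These data determine $a_c$, so $\mathbb E[a_c\sigma_i]\le\mathrm{TV}(P_i^+,P_i^-)$.

In the chain rule for relative entropy, only a query to a new cell of phase $i$ contributes. In either direction it contributes
$$\theta\ln\frac{1+\theta}{1-\theta}\le\frac{2\theta^2}{1-\theta^2}\le\frac83\theta^2.$$
Let $N_i$ be the random number of queries in phase $i$. Averaging Pinsker's inequality over the two directions gives $\mathrm{TV}(P_i^+,P_i^-)^2\le\frac43\theta^2\,\mathbb EN_i$. Since $\sum_iN_i\le S$, Cauchy–Schwarz yields
$$\frac1m\sum_{i=1}^m\mathrm{TV}(P_i^+,P_i^-)\le\theta\sqrt{\frac{4S}{3m}}=\frac1{\sqrt3}.$$
The expected regret is therefore at least
$$\frac{T\theta}2\Big(1-\frac1{\sqrt3}\Big)-\frac{ST}{mK},$$
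which exceeds $\frac T{10}\sqrt{m/S}$ for large $K$. After averaging over the learner's seed, some fixed realization of the stream attains this bound. $\square$

**Corollary 1.** *There is a universal constant $C$ such that every classification problem with $d=\mathsf{Ldim}(\mathcal H)$ satisfies*
$$\frac T{10}\min\Big\{1,\sqrt{\tfrac dS}\Big\}\le\mathsf{regret}^o_T(\mathcal H,S)\le\mathsf{regret}^a_T(\mathcal H,S)\le CT\min\Big\{1,\sqrt{\tfrac dS}\Big\}.$$

*Proof.* The bound $R(S)\le C\min\{S,\sqrt{dS}\}$ is proved in [4] for binary labels and in [5] for arbitrary label spaces. By Lemma 3, allowing labels in $[0,1]$ does not change $R$ under absolute loss. Now apply Theorems 1, 2 and 4. $\square$

The two regrets need not have the same order for real-valued classes. The following result is proved in Appendix D.

**Proposition 2.** *Let $\mathcal X=\{1,2,\dots\}$, $\mathcal Y=\{0,1\}$ and*
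$$\mathcal H=\{h:\ |2h(x)-1|\le\tfrac14x^{-1/3}\text{ for all }x\}.$$
*Under absolute loss,*
$$\mathsf{regret}^o_T(\mathcal H,S)=O(TS^{-1/2}),\qquad\text{whereas}\qquad\mathsf{regret}^a_T(\mathcal H,S)\ge\tfrac1{32}\,TS^{-1/3}.$$

## 4 Discussion

On adaptive streams, the freedom to choose query times is exactly the freedom to weight the rounds of a discrete game. It saves nothing to first order for binary Littlestone classes and at most a factor $4$ under absolute loss. Under square loss it can save a logarithmic factor.

Two questions remain open. First, we have no exact formula for the oblivious regret, and Proposition 2 shows that it can be polynomially smaller than $TR(S)/S$. Second, we follow [1] in choosing the comparator outside the expectation in (1). Choosing it after the interaction defines a different adaptive game, which Theorem 1 does not address.

## A Proof of Lemma 3

We use the backward induction of [7, 8] and the block construction of [3]. Denote the stated supremum over trees by $\mathfrak R_n$.

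If $y=(1+\epsilon)/2$ for a sign $\epsilon$, and $\bar f(x)$ is the mean of $f(x)$, then
$$r_h(f,(x,y))=\epsilon\,(h(x)-\bar f(x)).\tag{5}$$
Playing fair labels along a tree therefore gives $R(n)\ge\mathfrak R_n$.

For the reverse inequality, put $e_x(h)=h(x)$. For bounded $g:\mathcal H\to\mathbb R$, define
$$U_0(g)=\sup_hg(h),\qquad U_k(g)=\sup_x\tfrac12\big[U_{k-1}(g+e_x)+U_{k-1}(g-e_x)\big].$$
Then $U_n(0)=\mathfrak R_n$. Each $U_k$ is monotone and commutes with adding constants.

Start from $g=0$. With $k$ rounds left, predict at $x$ the value
$$a=\tfrac12\big[U_{k-1}(g+e_x)-U_{k-1}(g-e_x)\big]\in[0,1].$$
After seeing $y$, set $\xi=1$ if $y\ge a$ and $\xi=-1$ otherwise, and add $\xi e_x$ to $g$. In terms of $g$ before the update,
$$|a-y|-|h(x)-y|\le\xi(h(x)-a),\qquad U_{k-1}(g+\xi e_x)-\xi a\le U_k(g).$$
Telescoping bounds the regret by $U_n(0)$.

Finally, given a tree of depth $n$, repeat each node three times and branch on the majority sign $\sigma_i$. Conditional on all majorities, the sum of the signs in block $i$ has mean $c_3\sigma_i=\frac32\sigma_i$. Jensen's inequality gives $\mathfrak R_{3n}\ge\frac32\mathfrak R_n$. $\square$

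## B Proof of Theorem 3(ii)

Choose $h_+,h_-\in\mathcal H$ and $x_0$ with $\Delta:=h_+(x_0)-h_-(x_0)>0$. Lemma 3 gives $R(n)\ge\Delta c_n/2$, so
$$\kappa:=\limsup_{n\to\infty}R(n)/\sqrt n\in(0,\infty).$$
By Theorems 1 and 2, it suffices to prove $\liminf_S\sqrt S\,W(S)\ge\kappa$. We do this by a Skorokhod-type embedding of a near-optimal tree into the stake game.

Fix $\eta\in(0,1)$ and an integer $m$. Choose a tree $\mathbf x$ of depth $m$ and hypotheses $h_\sigma$ such that, for uniform $\sigma\in\{\pm1\}^m$,
$$\sum_{i=1}^m\mathbb Eg_i\ge R(m)-1,\qquad g_i:=\mathbb E\big[\sigma_ih_\sigma(\mathbf x_i(\sigma_{<i}))\mid\sigma_{<i}\big]\in[-\tfrac12,\tfrac12].$$
Put $\delta=S^{-3/4}$ and $\rho=\sqrt{(1-\eta)/(mS)}$, with $S$ large enough that $\delta<\rho$. Take a stake strategy with value $v\le W(S)+1/S=O(S^{-1/2})$.

**The sequence.** The labels are $y_s=(1+\epsilon_s)/2$. Call round $s$ *heavy* if $w_s>\delta$, and *light* otherwise. Heavy rounds use the instance $x_0$. Let $B$ be their total stake.

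Light rounds are grouped into $m$ successive phases. Phase $i$ uses $\mathbf x_i(\sigma_{<i})$ and tracks the running sum $Y$ of $w_s\epsilon_s$ over its rounds. It ends as soon as $|Y|>\rho-\delta$. The final sum $Y_i$ satisfies $|Y_i|\le\rho$, and we then draw a sign $\sigma_i$ with conditional mean $Y_i/\rho$.

Light rounds after phase $m$ use $x_0$. If phase $m$ has not ended by round $S$, append fictitious light rounds of stake $\delta$ until it does. This takes finitely many rounds almost surely.

Let $\mathcal F_s$ contain the history through round $s$, including any sign $\sigma_i$ just drawn. Both $w_s$ and $x_s$ are $\mathcal F_{s-1}$-measurable. By (2) and (5), every random comparator $h$, however correlated with the sequence, satisfies
$$v\ge\mathbb E\sum_{s=1}^Sw_s\epsilon_sh(x_s).\tag{6}$$
We apply (6) with two different comparators.

**Step 1: heavy rounds carry little stake.** Let $k=\lceil S^{7/16}\rceil$. Start a martingale at $\mu_0=0$ and move it by $\epsilon_s/k$ in each heavy round until it reaches $\pm1$. There are at most $1/\delta$ heavy rounds, so
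$$\Pr[|\mu_S|=1]\le\mathbb E\mu_S^2\le1/(\delta k^2).$$
Choose $h=h_\pm$ with probability $(1\pm\mu_S)/2$. Then $\mathbb E[\epsilon_sh(x_s)\mid\mathcal F_{s-1}]$ equals $\Delta/(2k)$ in rounds where $\mu$ moves, and zero in the others. Since $B\le1$, inequality (6) gives
$$v\ge\frac\Delta{2k}\Big(\mathbb EB-\frac1{\delta k^2}\Big).$$
Hence $\mathbb EB=O(S^{-1/16})$.

**Step 2: the gain from the tree.** Within a phase, $Y$ is a bounded martingale started at zero. So at any point of phase $i$, the sign $\sigma_i$ has conditional mean $Y/\rho$, and the later signs are conditionally uniform and independent of $\sigma_i$. In particular, $\sigma$ is uniform.

Take $h=h_\sigma$. During phase $i$, the conditional mean of $h_\sigma(\mathbf x_i(\sigma_{<i}))$ is a function of $\sigma_{<i}$ plus $g_iY/\rho$. A light round of that phase therefore satisfies
$$\mathbb E[\epsilon_sh(x_s)\mid\mathcal F_{s-1}]=g_iw_s/\rho.$$
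All other rounds leave the conditional law of $\sigma$ unchanged and contribute zero.

Let $Q_i$ be the sum of $w_s^2$ over phase $i$, including fictitious rounds. Let $D$ be the sum of $w_s^2$ over all fictitious rounds. Then (6) gives
$$\rho v\ge\mathbb E\sum_ig_iQ_i-\tfrac12\mathbb ED.$$
Write $\mathbb E_i$ for expectation conditional on the history at the start of phase $i$. Optional stopping gives $\mathbb E_iQ_i=\mathbb E_iY_i^2\in[\rho^2-2\rho\delta,\rho^2]$. Therefore
$$\rho v\ge\rho^2(R(m)-1)-m\rho\delta-\tfrac12\mathbb ED.\tag{7}$$

**Step 3: fictitious rounds contribute little.** From any point of a phase, optional stopping bounds the expected remaining sum of squared stakes by $\rho^2$. With sums over the rounds of phase $i$, we have $Q_i^2\le2\sum_sw_s^2\sum_{s'\ge s}w_{s'}^2$. It follows that $\mathbb EQ_i^2\le2\rho^4$. Thus $M:=\sum_i(Q_i-\mathbb E_iQ_i)$ satisfies
$$\mathbb EM^2\le2m\rho^4\le2/(mS^2).$$

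If $D>0$, every real light round belongs to a phase. By Cauchy–Schwarz, the squared stakes of those rounds sum to at least $(1-B)^2/S\ge(1-2B)/S$. Also, $\sum_iQ_i\le(1-\eta)/S+M$. In all cases, then,
$$D\le\Big(M-\frac\eta S\Big)_++\frac{2B}S\le\frac{SM^2}{4\eta}+\frac{2B}S.$$
Taking expectations gives $\mathbb ED\le\frac1{2\eta mS}+\frac{2\mathbb EB}S$.

Substitute this in (7), multiply by $\sqrt S/\rho$, and use Step 1. We obtain
$$\liminf_{S\to\infty}\sqrt S\,W(S)\ge\sqrt{1-\eta}\,\frac{R(m)-1}{\sqrt m}-\frac1{4\eta\sqrt{(1-\eta)m}}.$$
Let $m\to\infty$ along a sequence with $R(m)/\sqrt m\to\kappa$, and then let $\eta\to0$. $\square$

## C Proof of Proposition 1

By Theorem 1, it suffices to bound $W(S)$.

**Part (i).** Lemma 3 gives $R(S)=c_S/2$, so $W(S)\le c_S/(2S)$. For the converse, use fair labels and the comparator $h=\mathbf 1\{\sum_s\epsilon_s>0\}$. By symmetry, $\mathbb E[\epsilon_sh\mid\epsilon_{<s}]=\mathbb E[\epsilon_Sh\mid\epsilon_{<s}]$. By (5), every stake strategy has value at least
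$$\mathbb E\sum_sw_s\epsilon_sh=\mathbb E\Big[\epsilon_Sh\sum_sw_s\Big]=\mathbb E[\epsilon_Sh]=\frac{c_S}{2S}.$$

**Part (ii).** Rescale labels and predictions to $[-1,1]$, which multiplies the loss by $4$.

*Upper bound.* We combine the recursion of [13] with the linear weights of [12]. Put
$$w_s=\frac{2s}{S(S+1)},\qquad\Lambda_s=\sum_{i\le s}w_i,\qquad G_s=\sum_{i\le s}w_iy_i.$$
Define $q_S=1$ and $q_{s-1}=q_s+w_sq_s^2$. Backward induction gives $q_s\le1/\Lambda_s$ for $s\ge1$, since $(\Lambda_s+w_s)(\Lambda_s-w_s)\le\Lambda_s^2$.

Predict $a_s=q_sG_{s-1}\in[-1,1]$. Expanding shows that
$$w_s(a_s^2-2a_sy_s)+q_sG_s^2=q_{s-1}G_{s-1}^2+q_sw_s^2y_s^2.$$
The best constant is $G_S$, so the weighted regret is
$$\sum_sw_s(a_s^2-2a_sy_s)+G_S^2=\sum_sq_sw_s^2y_s^2\le\sum_s\frac{w_s^2}{\Lambda_s}\le\frac4{S+1}.$$

*Lower bound.* Let $u_s=2/(s+\sqrt S)$ and $\mu_0=0$. Draw $y_s\in\{\pm1\}$ with conditional mean $\mu_{s-1}$, and set $\mu_s=\mu_{s-1}+u_s(y_s-\mu_{s-1})$. Use the comparator $h=\mu_S$.

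Write $\mathbb E_s$ for expectation given $y_{<s}$, and put $\nu_s=1-\mu_s^2$. Then $\mathbb E_s\nu_s=(1-u_s^2)\nu_{s-1}$. Both $h$ and $y_s$ have conditional mean $\mu_{s-1}$, so any prediction in round $s$ has conditional excess loss at least
$$\gamma_s:=2\,\mathrm{Cov}_s(h,y_s)-\mathrm{Var}_s(h)=(2u_s-1)\nu_{s-1}+\mathbb E_s\nu_S.$$
Since $u_{s+1}=u_s/(1+u_s/2)$,
$$\gamma_s-\mathbb E_s\gamma_{s+1}=\nu_{s-1}\big[2u_s-u_s^2-2u_{s+1}(1-u_s^2)\big]=\tfrac32\nu_{s-1}u_{s+1}u_s^2\ge0.$$
Thus $\gamma_s\ge\mathbb E_s\gamma_S$, and every stake strategy has value at least
$$\mathbb E\sum_sw_s\gamma_s\ge\mathbb E\gamma_S=(2u_S-u_S^2)\prod_{s<S}(1-u_s^2).$$
As $\sum_su_s^2\le4/\sqrt S$, this is at least $\frac4S(1-O(S^{-1/2}))$. Dividing both bounds by $4$ completes the proof. $\square$

## D Proof of Proposition 2

Put $\gamma_x=x^{-1/3}/4$. Lemma 3 with the tree $\mathbf x_i\equiv i$ gives $R(S)\ge\frac12\sum_{i\le S}\gamma_i\ge S^{2/3}/8$. Theorem 3(i) then proves the adaptive bound.

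For the oblivious bound, scale time so that $T=1$ and let $n=S-1\ge1$. Query at $n$ independent uniform times. At each instance, predict the majority of the labels observed there so far, using $1/2$ on ties. By conditioning, we may take the stream $(X_t,Y_t)$ to be deterministic. We use a chain-rule potential argument of the kind found in [15].

**The gain at one instance.** Fix $x$ and define
$$p(t)=\int_0^t\mathbf 1\{X_u=x\}\,du,\qquad G(t)=\int_0^t(2Y_u-1)\mathbf 1\{X_u=x\}\,du.$$
Given parameters $(p,G)$, let $\Sigma_j$ be a sum of $j$ independent variables that equal $\pm1$ with probabilities $(p\pm G)/2$, and $0$ otherwise. The vote at $x$ at time $t$ is distributed as $\Sigma_n$ with parameters $(p(t),G(t))$.

Write $p_x=p(1)$ and $G_x=G(1)$. The regret equals
$$\frac12\sum_x\big(\gamma_x|G_x|-\Gamma_x\big),\qquad\Gamma_x:=\int_0^1\mathbb E[\operatorname{sign}\Sigma_n]\,dG(t).\tag{8}$$
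The polynomial $\Psi(p,G):=\mathbb E|\Sigma_{n+1}|/(n+1)$ is even in $G$ and satisfies
$$\partial_G\Psi=\mathbb E\operatorname{sign}\Sigma_n,\qquad\partial_p\Psi=\Pr[\Sigma_n=0].$$
For fixed $p$, the last probability is a polynomial in $p^2-G^2$ with nonnegative coefficients, so it is largest at $G=0$. If $p_x>0$, the chain rule along $(p(t),G(t))$ gives
$$\Gamma_x\ge\Psi(p_x,G_x)-\Psi(p_x,0)=p_x\int_0^{|G_x|/p_x}\phi(u)\,du,\tag{9}$$
where $\phi(u):=\partial_G\Psi(p_x,p_xu)$. Instances with $p_x=0$ contribute nothing to (8).

**Estimating $\phi$.** Let $\psi_k(u)$ be the expected sign of a sum of $k$ independent signs with mean $u$. Then $\phi=\mathbb E\psi_N$ with $N\sim\mathrm{Bin}(n,p_x)$. For $k\ge1$,
$$\psi_k'(u)=c_k(1-u^2)^{\lfloor(k-1)/2\rfloor}.$$
Indeed, for odd $k$ the derivative is $k$ times the probability that the other signs tie. For even $k$ we have $\psi_k=\psi_{k-1}$, and in both cases $\psi_k'(0)=c_k$. In particular, $\phi$ is nondecreasing and $\phi(0)=0$.

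Put $\lambda=np_x$ and $b=\lambda/\sqrt{1+\lambda}$. For $0\le u<1$, the function $\chi(k)=(2k)^{-1/2}(1-u^2)^{(k-1)/2}$ is convex and decreasing. With $N'\sim\mathrm{Bin}(n-1,p_x)$, the inequalities of Khintchine and Jensen give
$$\phi'(u)\ge\mathbb E\big[N\chi(N);N\ge1\big]=\lambda\,\mathbb E\chi(1+N')\ge\frac b{\sqrt2}(1-u^2)^{\lambda/2}.$$

Let $u_*=2\gamma_x/b$, and first suppose $u_*\le1/2$. Then $(1-u^2)^\lambda\ge1/2$ on $[0,u_*]$. This is immediate for $\lambda\le1$, and for $\lambda\ge1$ it follows from $\lambda u_*^2\le8\gamma_x^2\le1/2$. Hence $\phi(u_*)\ge bu_*/2=\gamma_x$, and (9) gives
$$\gamma_x|G_x|-\Gamma_x\le p_x\gamma_xu_*.$$
For every $u_*$, (9) also bounds the left side by $p_x\gamma_x$, which is at most $2p_x\gamma_xu_*$ when $u_*>1/2$. In both cases,
$$\gamma_x|G_x|-\Gamma_x\le\min\Big\{p_x\gamma_x,\ \frac{4\gamma_x^2\sqrt{1+np_x}}n\Big\}.$$

**Summing over instances.** Use the first bound for $x>L:=\lceil n^{3/2}\rceil$ and the second for $x\le L$. Since $\sum_xp_x=1$, Cauchy–Schwarz bounds the sum in (8) by
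$$\gamma_L+\frac4n\sum_{x\le L}\gamma_x^2+\frac4{\sqrt n}\Big(\sum_x\gamma_x^4\Big)^{1/2}=O\Big(L^{-1/3}+\frac{L^{1/3}}n+\frac1{\sqrt n}\Big)=O(n^{-1/2}).\qquad\square$$
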